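# On Prescribing the Long-Term Dynamics of Monod Species in the Chemostat by Periodic Dilution Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n\ge2$ species with Monod growth functions competing for one nutrient in a chemostat with constant feed concentration. The only control is a periodic dilution rate, applied without feedback. If one mixture of the species grows at least as fast as another at every nutrient level below the feed level, then no dilution rate produces an attractor on which all species are present. In every other case, any smooth periodic system that points inward on the boundary of an $(n-2)$-dimensional ball can be reproduced by the chemostat. The period maps agree up to an arbitrarily small $C^1$ error, on a box that attracts all positive solutions. The same species can therefore be given a globally stable cycle, arbitrarily many stable cycles (if $n\ge3$), or chaos (if $n\ge4$). Under the same condition, every finite arc of a positive trajectory in mass balance extends to a periodic solution that is globally stable, and input-to-state stable for small disturbances. The condition amounts to positive definiteness of two explicit matrices, and it holds on a nonempty open set of parameters for every $n$. We do not estimate the period or the admissible disturbance size.

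## 1. Introduction

The chemostat is the standard model of competition for a nutrient in a well-mixed vessel [19]. After the constant feed concentration and the yields are scaled to one, the nutrient level $S$ and the species levels $x_i$ obey

$$
\dot S=D(t)(1-S)-\sum_{i=1}^n\mu_i(S)x_i,\qquad \dot x_i=x_i\big(\mu_i(S)-D(t)\big),\quad i=1,\dots,n. \tag{1}
$$

Here $D$ is the dilution rate, which is set by the pump. Throughout, the growth functions are of Monod type:

$$
\mu_i(S)=\frac{m_iS}{a_i+S},\qquad m_i,a_i>0. \tag{2}
$$

For constant $D$, generically at most one species survives. Mazenc, Malisoff and De Leenheer [13] designed a periodic $D(t)$ under which one species follows a prescribed oscillation, from every positive initial state and in spite of small pump errors. Further species are allowed there only if they die out. We treat the corresponding questions for communities in which every species must survive.

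> **Biological Problem P1.** For which species can a periodic pump schedule keep all of them present, from every positive initial state? Which long-term behaviors can the schedule then impose?

> **Biological Problem P2.** Can a prescribed stretch of community behavior be built into a periodic solution that attracts all positive solutions and is robust to small operating errors?

The difficulty is that one nonnegative input removes all species at the same rate and must work without any measurement of the state. We show that the elementary obstruction to stable coexistence is nevertheless the only one. When it is absent, the pump can impose essentially arbitrary dynamics in dimension $n-2$.

Section 2 reviews earlier work, and Section 3 gives the condition on the species. Sections 4–6 contain the definitions, the theorems and a discussion. The proofs are in Sections 7 and 8. We give an example in Section 9 and conclude in Section 10.

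## 2. Earlier Work and Comparison with Our Results

Periodic forcing can make two species coexist. See [8, 18] for a periodic feed and [4] for a periodic dilution rate. Lyapunov-based tracking was extended to two species in [14].

Less is known for more species. Rao and Roxin [15] designed a periodic feed admitting a positive periodic solution for any number of species, and [13] points out that its stability was unknown. Lenas and Pavlou [11] found three-species coexistence numerically. Wolkowicz and Zhao [23] gave sufficient conditions for uniform persistence and for positive periodic solutions, and Faria [6] gave existence criteria for models with delays. Guilmeau and Rapaport [7] studied families of neutrally stable periodic orbits. Burkart, Willeke and Frey [3] examined coexistence by time-scale separation and simulation. These works do not characterize the communities that dilution alone can stabilize globally.

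Smale [17] showed that competitive systems can contain arbitrary dynamics, but he chooses the interaction functions to fit the target. Here the species are fixed in advance, and only the scalar function $D(t)$ depends on the target.

We use several known ideas.

- The necessity argument goes back to Volterra; see [2].
- Differences in the curvature of growth functions are a known cause of coexistence in fluctuating environments [2, 12].
- Our input segments generalize serial transfer culture [21].
- Logarithmic errors and the total mass are used as in [13].
- Enlarging a set of flows by limits, sums and conjugation is standard in geometric control [1, 9].
- The density argument in the Appendix is of the Wiener–Cybenko type [5].

The main new ingredient is a global comparison principle for decreasing dilution schedules (Lemma 9). It lets the chemostat imitate, from all initial states, a large family of Lotka–Volterra systems.

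## 3. Choosing the Species

Our condition says that no mixture of the species dominates a different mixture.

> **(C)** For every nonzero $c\in\mathbb R^n$ with $\sum_ic_i=0$, the function $\sum_ic_i\mu_i$ takes both signs on $(0,1)$.

For $n=2$, this means that the two growth curves cross in $(0,1)$. In general there is a finite test.

**Proposition 1.** *Condition* (C) *holds if and only if the $a_i$ are distinct and the numbers*

$$
h_k=\sum_{i=1}^n\frac{(-a_i)^k}{m_i\prod_{j\ne i}(a_j-a_i)},\qquad 0\le k\le n-1,
$$

*make the following two matrices positive definite:*

- $(h_{i+j})_{i,j=0}^{p}$ *and* $(h_{i+j+1}-h_{i+j+2})_{i,j=0}^{p-1}$, *if* $n=2p+1$;
- $(h_{i+j+1})_{i,j=0}^{p}$ *and* $(h_{i+j}-h_{i+j+1})_{i,j=0}^{p}$, *if* $n=2p+2$.

*Proof.* If $a_i=a_j$ with $i\neq j$, then $\mu_i-\mu_j$ does not change sign. So let the $a_i$ be distinct, and write $\sum_i c_i\mu_i(s)=sR(s)/\prod_j(a_j+s)$. The map $c\mapsto R$ is a bijection onto the polynomials of degree at most $n-1$, because $R(-a_i)=c_im_i\prod_{j\ne i}(a_j-a_i)$. The functional $\mathcal L(R)=\sum_i c_i$ satisfies $\mathcal L(s^k)=h_k$.

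Condition (C) says that $\mathcal L$ has no zero on the convex set of nonzero such polynomials that are nonnegative on $[0,1]$. Since $\mathcal L$ is positive at $\prod_{j>1}(a_j+s)$, this means that $\mathcal L>0$ on that set.

By the Markov–Lukács theorem [22, §1.21], these polynomials are the sums $R_1^2+s(1-s)R_2^2$ if $n-1$ is even, and $sR_1^2+(1-s)R_2^2$ if $n-1$ is odd, where each term has degree at most $n-1$. Evaluating $\mathcal L$ on them gives the stated matrices. ∎

## 4. Definitions and Statement of the Problem

Put $X=\sum_ix_i$ and $z=S+X$. Since $\dot z=D(1-z)$, the set $z=1$ is invariant, and it is attracting when $D$ is positive and periodic. On this set, (1) reduces to

$$
\dot x_i=x_i\big(\mu_i(S)-D(t)\big),\qquad S=1-X, \tag{3}
$$

with state space $\Omega=\{x\in[0,\infty)^n:0<X\le1\}$. Let $\Omega^\circ$ be the part of $\Omega$ where every $x_i>0$. For $T$-periodic $D$, the *period map* $\Pi$ is the map $x(0)\mapsto x(T)$ of (3).

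We allow disturbances of the dilution rate, the feed, and each removal rate:

$$
\dot S=(D+u_1)(1+u_2-S)-\sum_i\mu_i(S)x_i,\qquad \dot x_i=x_i\big(\mu_i(S)-D-u_1-u_{i+2}\big). \tag{4}
$$

Here $u(t)\in\mathbb R^{n+2}$ is measurable, with essential supremum norm $|u|_\infty$. For a positive solution of (4), we write $\hat x=x/z\in\Omega^\circ$. Logarithms and exponentials of vectors are taken componentwise.

**Definition 2.** A *target system* is an equation $\dot\zeta=f(t,\zeta)$, with $f$ smooth on $[0,1]\times\mathbb R^{n-2}$, such that $\zeta\cdot f(t,\zeta)<0$ whenever $|\zeta|=1$. Its time-one map $G$ on the closed unit ball is a *target map*. For $n=2$ the ball is a point.

Problem P1 asks when $\Pi$ can be made to reproduce a given $G$ on a set that attracts all positive solutions. Problem P2 asks for input-to-state stability (ISS) [20] of a periodic solution that contains a given arc.

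## 5. Statement of Theorems

**Theorem 3.** *Let $n\ge2$.*

**(I)** *Assume* (C). *For every target map $G$ and every $\delta>0$, there are a smooth positive dilution rate $D$ of some period $T$, a constant $\bar u>0$, and smooth global coordinates*

$$
(\zeta,\omega,S):\Omega^\circ\to\mathbb R^{n-2}\times\mathbb R\times[0,1)
$$

*such that the compact box $\mathcal N=\{|\zeta|\le1,\ |\omega|\le1,\ S\le1/2\}$ has the following properties.*

*(a) $\Pi(\mathcal N)\subset\mathcal N$, and in these coordinates the $C^1(\mathcal N)$ distance from $\Pi$ to the map $(\zeta,\omega,S)\mapsto(G(\zeta),0,0)$ is less than $\delta$.*

*(b) For every positive solution of* (4) *with $|u|_\infty\le\bar u$, the samples $\hat x(kT)$ lie in $\mathcal N$ for all large $k$, and their $\zeta$-coordinates then satisfy $|\zeta_{k+1}-G(\zeta_k)|<\delta$. The waiting time is uniformly bounded when the initial values of $S$ and $|\ln x|$ are bounded.*

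**(II)** *If* (C) *fails, then there is no periodic $D\ge0$ for which a nonempty compact subset of $\Omega^\circ$ attracts a neighborhood of itself under $\Pi$.*

**Theorem 4.** *Let $n\ge2$ and assume* (C). *Let $(S_r,x_r)$ be a positive solution of* (1) *on $[0,\tau]$ with $z=1$, for a continuous dilution rate $D_r>0$. Then $D_r$ has a periodic, piecewise continuous extension, bounded between positive constants, under which $(S_r,x_r)$ continues as a periodic solution with the following property.*

*There are constants $c,C,\bar u>0$ and a continuous increasing function $\alpha$ with $\alpha(0)=0$ such that the error $e=(S-S_r,\ \ln x-\ln x_r)$ of every positive solution of* (4) *with $|u|_\infty\le\bar u$ satisfies*

$$
|e(t)|\le\alpha(|e(t_0)|)\exp(-c(t-t_0))+C|u|_\infty,\qquad t\ge t_0\ge0. \tag{5}
$$

## 6. Discussion of the Theorems

**Remark 5.** Theorem 4 and Theorem 3(II) show that (C) is necessary and sufficient for periodic dilution to produce a globally asymptotically stable positive periodic solution. Since $\mathcal N$ is a compact subset of $\Omega^\circ$, all species are also uniformly persistent in Theorem 3(I), whatever the target.

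**Remark 6.** Features of $G$ that are robust in $C^1$ pass to the chemostat when $\delta$ is small.

Let $n\ge3$, and take $f=-(\zeta-\zeta^j)$ near $N$ distinct points $\zeta^j$ of the open ball. Then $\Pi$ is a contraction on $N$ disjoint boxes, so (1) has at least $N$ asymptotically stable positive periodic solutions.

Let $n\ge4$, and take $G$ to have a Plykin attractor [10, §17.2] in two coordinates and to contract the others. A trapping region with a strictly invariant expanding cone field persists under $C^1$ perturbations of $(G,0,0)$. Hence an open set of solutions of (3) has a positive Lyapunov exponent.

**Remark 7.** These are existence results. The schedules alternate strong flushes with nearly closed operation, and we give no bounds on $T$, $\max D$ or $\bar u$. In Theorem 3, all species but one are rare at the sampling times, and $\zeta$ is essentially a vector of weighted logarithmic ratios of their levels. In Theorem 4, the prescribed arc may have all species abundant, but it may occupy only a small part of the period. We do not claim that the dimension $n-2$ is optimal.

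## 7. Proof of Theorem 3

Suppose (C) fails. Then there is $c\neq0$ with $\sum_i c_i=0$ and $\sum_i c_i\mu_i\ge0$ on $[0,1]$. The function $V=\sum_i c_i\ln x_i$ is nondecreasing along (3) and has no local maximum in $\Omega^\circ$. Every compact set therefore has nearby points at which $V$ exceeds its maximum on that set. Their orbits cannot approach the set. This proves (II).

From now on we assume (C), order the species so that $a_1<\dots<a_n$, and put $d=n-1$. For $i\le d$, define

$$
g_i=\mu_i-\mu_n,\qquad \rho_i=\frac{\mu_i}{\mu_n}=\frac{m_i}{m_n}\frac{a_n+s}{a_i+s},\qquad \kappa_i=\frac{\mu_i'}{\mu_n'}=\frac{m_ia_i}{m_na_n}\Big(\frac{a_n+s}{a_i+s}\Big)^2.
$$

Both $\rho_i$ and $\kappa_i$ have negative derivatives. We set $\rho_n=1$.

By (C), the vectors $g(s)$, $0<s<1$, lie in no closed half-space through the origin. Hence there is a finite set $\Lambda\subset(0,1)$ such that every vector of $\mathbb R^d$ is a nonnegative combination of the $g(s)$, $s\in\Lambda$.

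Below, $c$ and $C$ denote positive constants, and a superscript $+$ denotes the value of a quantity after the map under discussion is applied.

### 7.1. Cycles and sweeps

Our maps have the form $x_i^+=x_ie^{\lambda_i(x)}$, and we call $\lambda$ the *exponent*. Such maps are said to *converge* if their exponents converge in $C^1$ on compact subsets of the domain. Composition is continuous for this convergence. The compact sets may meet the faces $x_i=0$, so changes in $\ln x_i$ are controlled however small $x_i$ is.

We first work with three elementary operations on $\Omega$:

- running (3) for a finite time with a constant $D\ge0$;
- an instantaneous dilution $x\mapsto\beta x$ with $0<\beta<1$;
- the complete batch $B=\lim_{t\to\infty}B_t$, where $B_t$ is the flow of (3) with $D=0$.

The second operation is the limit as $h\to0$ of using $D=-h^{-1}\ln\beta$ for time $h$. Appendix A shows that $B_t$ converges in the above sense, that $B$ has a smooth exponent, and that $x\mapsto(B(x),S)$ is a diffeomorphism of $\Omega$ onto $\Delta\times[0,1)$, where $\Delta=\{X=1\}$.

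A *cycle* is a finite composition of elementary operations that ends with $B$, regarded as a map of $\Delta$. Put $q_i=x_i/x_n$ for $i\le d$, and $Q=\sum_i q_i$. For a cycle, $\ln q^+-\ln q$ is bounded, and near the vertex $e_n=(0,\dots,0,1)$ it has an expansion

$$
\ln q^+-\ln q=r-Aq+O(Q^2). \tag{6}
$$

We call $r$ the *invasion vector* and $A$ the *matrix* of the cycle. The cycle is *neutral* if $r=0$. Invasion vectors add under composition.

A *sweep* is a cycle specified by levels $1>s_1>\dots>s_J>0$ and durations $T_j\ge0$. One dilutes to $S=s_1$, applies $D=\mu_n(s_j)$ for time $T_j$ for $j=1,\dots,J$, and then applies $D=0$ forever.

Let $s(t)$ be the nutrient level during a sweep when only species $n$ is present. It equals $s_1$ during the first stage and is nonincreasing. On each later stage it approaches the current level, and finally $0$, at an exponential rate of at least $(1-s_1)\mu_n'(1)$. Therefore

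$$
r=\int_0^\infty g(s(t))\,dt=\sum_jT_jg(s_j)+R(T_1,\dots,T_J), \tag{7}
$$

where $R$ is continuous and bounded for fixed levels.

**Lemma 8.** *Every vector of $\mathbb R^d$ is the invasion vector of a cycle.*

*Proof.* For a sweep with one level, $R$ is constant. Compose one such sweep for each level in $\Lambda$, and choose the durations using the spanning property of $\Lambda$. ∎

The next lemma says that a sweep which is neutral for rare competitors favors species $n$ in every other community.

**Lemma 9.** *The exponent of a neutral sweep satisfies $\lambda_n>0$ on $\Delta\setminus\{e_n\}$, including the face $x_n=0$.*

*Proof.* Follow the solution from $x\ne e_n$. Put

$$
p_i=x_i/X,\qquad \bar\mu=\sum_i p_i\mu_i(S),\qquad \bar\rho=\sum_i p_i\rho_i(S),\qquad \Gamma=\bar\mu-D.
$$

Then $\dot S=-X\Gamma$ and $\dot p_i=p_i(\mu_i-\bar\mu)$. While $D$ is constant,

$$
\dot\Gamma=-X\Big(\sum_ip_i\mu_i'(S)\Big)\Gamma+\sum_ip_i(\mu_i-\bar\mu)^2.
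$$

When $D$ drops, $\Gamma$ jumps upward. So once $\Gamma\ge0$, this remains true, and it is true in the final batch. Hence $S$ increases on some interval $[0,t_1]$, possibly a point, and is nonincreasing afterwards. On $[0,t_1]$ we have $S\ge s_1\ge s$. For $t\ge t_1$,

$$
\frac{d\bar\rho}{dt}=\mu_n(S)\sum_ip_i(\rho_i-\bar\rho)^2+\dot S\sum_ip_i\rho_i'(S)\ge0,
$$

with strict inequality during the final batch.

The logarithmic error $\xi=\ln\big(X/(1-s)\big)$ satisfies

$$
\dot\xi=\mu_n(S)(\bar\rho-1)+\mu_n(S)-\mu_n(s)=\mu_n(S)(\bar\rho-1)-a(t)\xi \tag{8}
$$

for a continuous function $a$. The derivative of $\xi\exp\int_0^t a$ thus has the sign of $\bar\rho-1$. Since $\xi\le0$ on $[0,t_1]$ and $\bar\rho$ is nondecreasing afterwards, $\xi$ stays positive if it ever becomes positive. Also $\xi\not\equiv0$, since $\bar\rho$ is not constant.

Let $t_2=\inf\{t:\xi(t)>0\}$ and $s_*=s(t_2)$, with $s_*=0$ if $t_2=\infty$. We have shown that

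$$
S\ge s\ge s_*\quad\text{for }t<t_2,\qquad\qquad S\le s\le s_*\quad\text{for }t>t_2.
$$

For $i\le d$, the function $\phi_i=\kappa_i(s_*)\mu_n-\mu_i$ has derivative $\mu_n'\,(\kappa_i(s_*)-\kappa_i)$. It is therefore strictly decreasing below $s_*$ and strictly increasing above $s_*$. Hence $\phi_i(S(t))\ge\phi_i(s(t))$ for all $t$, strictly whenever $S\ne s$.

Neutrality gives $\lambda(e_n)=0$, so $\lambda_i(x)=\int_0^\infty[\mu_i(S)-\mu_i(s)]\,dt$ for every $i\le n$. Integrating the inequality for $\phi_i$ yields

$$
\kappa_i(s_*)\lambda_n(x)>\lambda_i(x),\qquad i\le d.
$$

If $\lambda_n(x)\le0$, then all the other $\lambda_i(x)$ are negative, and $\sum_i x_ie^{\lambda_i(x)}<1$. This is impossible because the sweep maps $\Delta$ to $\Delta$. ∎

**Lemma 10.** *The matrix of a neutral sweep has positive entries. If $\max\Lambda<\sigma<1$, then the matrix all of whose columns equal $\kappa(0)-\kappa(\sigma)$ is a limit of matrices of neutral sweeps.*

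*Proof.* Put $E_l(t)=\exp\int_0^tg_l(s)$ and $b=(1-s)\mu_n'(s)$. The function $b$ has a positive lower bound. Since $g_l=\mu_n(\rho_l-1)$ and $E_l(0)=E_l(\infty)=1$, the function $E_l$ first decreases and then increases, and $E_l<1$ on $(0,\infty)$.

To first order in the initial ratios $q$, we have $p_l=q_lE_l$ and $\xi=\sum_l q_l\xi_l$. Equation (8) gives $\dot\xi_l=-b\xi_l+\dot E_l$ with $\xi_l(0)=0$. To the same order $S-s=-(1-s)\xi$. Since $\frac{d}{dt}\ln q_i=g_i(S)$, we get

$$
A_{il}=\int_0^\infty(\kappa_i(s)-1)\,b\,\xi_l\,dt.
$$

The function $\eta_l=\xi_l+1-E_l$ satisfies

$$
\dot\eta_l=-b\xi_l=b(1-E_l-\eta_l),\qquad\eta_l(0)=0.
$$

Thus $0<\eta_l<1$ on $(0,\infty)$ and $\eta_l(\infty)=0$. Integration by parts gives

$$
A_{il}=\int_0^\infty\eta_l(t)\,\frac{d}{dt}\kappa_i(s(t))\,dt>0. \tag{9}
$$

For the second claim, use as levels $s_1=\sigma$, the points of $\Lambda$, and a last level $s_J<\min\Lambda$. Each $g_l$ takes both signs on $\Lambda$, so $g(s_1)<0<g(s_J)$ componentwise. By the spanning property, there are weights $\nu_j>0$ with $\sum_j\nu_jg(s_j)=0$.

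Let $L$ be a linear right inverse of $(T_j)\mapsto\sum_j T_jg(s_j)$. For large $\tau$, Brouwer's theorem gives a fixed point of $w\mapsto-R(\tau\nu+Lw)$ in the ball of radius $\sup|R|$. By (7), we obtain neutral sweeps with $T_j=\tau\nu_j+O(1)$.

Let $t'$ and $t''$ be the midpoints of the first and the $J$th stages. As $\tau\to\infty$,

$$
E_l(t')=e^{g_l(s_1)T_1/2}\to0,\qquad E_l(t'')=e^{-g_l(s_J)T_J/2+O(1)}\to0.
$$

So $E_l\to0$ uniformly on $[t',t'']$, and hence $\eta_l\to1$ uniformly on $[T_1,t'']$. Moreover $s(T_1)=\sigma$ and $s(t'')\to s_J$. Formula (9) now gives

$$
\kappa_i(s_J)-\kappa_i(\sigma)-o(1)\le A_{il}\le\kappa_i(0)-\kappa_i(\sigma).
$$

Since $s_J$ can be arbitrarily small, the claim follows. ∎

### 7.2. Imitating Lotka–Volterra systems

Let $P$ be a neutral sweep, and put $\Phi(Q)=1/Q-\ln Q$. There are constants $c_P,C_P>0$ such that, for all $0<Q<\infty$,

$$
Q^+\le Q,\qquad 1/Q^+\le1/Q+C_P,\qquad \Phi(Q^+)\ge\Phi(Q)+c_P.
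$$

Indeed, for small $Q$, (6) and (9) give $Q^+\le Qe^{-cQ}$. For the remaining $Q$, Lemma 9 and compactness give $\lambda_n\ge c$, and $1+Q^+=e^{-\lambda_n}(1+Q)$ then gives $Q^+\le e^{-c}Q$. This proves the first and third inequalities. The second follows from $Q^+\ge Qe^{-C\min\{Q,1\}}$.

For $0<\varepsilon\le1$, set $y=q/\varepsilon$ and $Y=\sum_i y_i$. For $t>0$, the iterate $P^{\lceil t/\varepsilon\rceil}$ then satisfies

$$
Y^+\le Y,\qquad \frac1{Y^+}\le\frac1Y+C_P(t+\varepsilon), \tag{10}
$$

and, since it increases $\Phi$ by at least $c_Pt/\varepsilon$,

$$
Y^+\le\frac{2}{c_Pt}\qquad\text{or}\qquad\ln Y^+\le\ln Y-\frac{c_Pt}{2\varepsilon}. \tag{11}
$$

By (6), in the variable $y$ the map $P$ is a consistent one-step scheme, of step $\varepsilon$, for the equation $\dot y_i=-y_i(Ay)_i$. So, as $\varepsilon\to0$, the map $P^{\lceil t/\varepsilon\rceil}$ converges on $[0,\infty)^d$ to the time-$t$ map $M^A_t$ of this equation. Likewise, a cycle with invasion vector $r$ converges to the scaling $y_i\mapsto e^{r_i}y_i$.

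Let $\mathcal S$ be the set of finite compositions of scalings and of maps $M_t^A$, where $A$ is the matrix of a neutral sweep. For $H\in\mathcal S$, replace each factor by the corresponding cycle, using Lemma 8. This gives a cycle $H^\varepsilon$ with $H^\varepsilon\to H$ as $\varepsilon\to0$.

Let $K\subset[0,\infty)^d$ be the convex cone generated by the vectors $\kappa(0)-\kappa(\sigma)$ of Lemma 10. The functions $\kappa_i(0)-\kappa_i(\cdot)$ have distinct poles, so they are linearly independent on every interval. Hence $K$ has nonempty interior.

**Lemma 11.** *The closure $\overline{\mathcal S}$ contains all forward time maps of $\dot y_i=y_i(r_i-(Ay)_i)$, for every $r\in\mathbb R^d$ and every $A$ whose columns lie in $K$.*

*Proof.* The pairs $(r,A)$ with $A\ge0$ entrywise whose forward time maps lie in $\overline{\mathcal S}$ form a closed convex cone. This follows from continuous dependence and the Lie–Trotter product formula. The cone contains every pair $(r,0)$. By conjugation with scalings, it contains $(0,A\,\mathrm{diag}(e^{w}))$ for every matrix $A$ of a neutral sweep and every $w\in\mathbb R^d$.

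Letting all but one component of $w$ tend to $-\infty$ isolates any one column of $A$. Lemma 10 and summation finish the proof. ∎

### 7.3. Generating the target

Fix $v$ in the interior of $K$. Identify $\mathbb R^{n-2}$ isometrically with $Z=\{\zeta\in\mathbb R^d:\sum_l\zeta_l=0\}$. Let $\pi(w)$ be the orthogonal projection of the vector $(w_l/v_l)$ onto $Z$. Since $\pi(v)=0$ and $v$ is interior to $K$, we have $\pi(K)=Z$. Define

$$
\zeta=\pi(\ln y),\qquad\omega=\ln Y.
$$

Along the line $\ln y+tv$, the value of $\zeta$ is constant and $\omega$ increases at rate at least $\min_l v_l$. So $(\zeta,\omega)$ are global coordinates on $(0,\infty)^d$.

As functions of $\ln y$, these coordinates have bounded first and second derivatives, and the inverse change has bounded derivative. Consequently, convergence of maps on $[0,\infty)^d\setminus\{0\}$ implies uniform $C^1$ convergence, in these coordinates, on each slab $|\omega|\le C$.

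Let $\theta(\zeta)$ be the point with coordinates $(\zeta,0)$. Thus $\theta_l=e^{v_l(\zeta_l+\chi)}$, where $\chi=\chi(\zeta)$ is determined by $\sum_l\theta_l=1$. Since

$$
d\chi=-\frac{\sum_l v_l\theta_l\,d\zeta_l}{\sum_l v_l\theta_l}, \tag{12}
$$

all derivatives of $\theta$ are bounded.

Let $L_t\in\overline{\mathcal S}$ be the flow of $\dot y_i=v_iy_i(1-Y)$. It preserves $\zeta$, and it moves $\omega$ toward $0$ at a speed bounded below while $|\omega|\ge1/4$. Its exponent is $v$ times the solution of the scalar equation $\dot\phi=1-\sum_i y_ie^{v_i\phi}$, $\phi(0)=0$, where $y$ is the initial point. For $y\ne0$ this equation has a globally attracting hyperbolic equilibrium. Hence $L_t$ converges on $[0,\infty)^d\setminus\{0\}$ to a map $L_\infty$, which in coordinates is $(\zeta,\omega)\mapsto(\zeta,0)$.

Let $\mathcal V$ be the closure, in the uniform $C^1$ norm on $Z$, of the linear span of the vector fields

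$$
\zeta\mapsto\theta_l(\zeta-\zeta')\,\zeta'',\qquad\zeta',\zeta''\in Z,\quad l\le d. \tag{13}
$$

By Appendix B, $\mathcal V$ contains all smooth compactly supported fields. It also contains the orthogonal projection $f_0$ of $-\theta$ onto $Z$. Since $\theta_l\le1$ implies $\chi\le-\max_l\zeta_l\le-c|\zeta|$, we have

$$
\zeta\cdot f_0=\chi-\sum_l\frac{\theta_l\ln\theta_l}{v_l}\le C-c|\zeta|.
$$

We now modify the target field $f$ outside the unit ball, blending it first into $-\zeta$ and, far away, into $f_0$. This does not change $G$ on the ball. The modified field satisfies $f(t,\cdot)\in\mathcal V$. For some $\gamma\in(0,1/8)$, its radial component is at most $-2\gamma$ where $|\zeta|\ge1-2\gamma$. Its time-one map therefore satisfies

$$
|G(\zeta)|\le\max\{|\zeta|,1\}-2\gamma\qquad\text{for all }\zeta\in Z. \tag{14}
$$

We may assume $\delta<\gamma/2$.

**Lemma 12.** *Some $H_1\in\overline{\mathcal S}$ is at uniform $C^1$ distance less than $\delta$ from $(G,0)$ on the slab $|\omega|\le2$.*

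*Proof.* Given $\zeta',\zeta''$ and $l$, choose $w\in K$ with $\pi(w)=-\zeta''$. Apply in turn:

1. a scaling that shifts $\zeta$ by $-\zeta'$;
2. the map $L_\infty$;
3. the time-$h$ map of $\dot y_i=-w_iy_iy_l$, which lies in $\overline{\mathcal S}$ by Lemma 11;
4. the inverse scaling.

The resulting value of $\zeta$ is independent of the initial $\omega$, and

$$
\zeta^+=\zeta+h\,\theta_l(\zeta-\zeta')\,\zeta''+O(h^2)
$$

in the uniform $C^1$ norm. This is an Euler step for the field (13).

Approximate $f$ in that norm by a field that is piecewise constant in $t$ and is a finite sum of fields (13). Products of the above steps form a convergent splitting scheme for its flow. After a last application of $L_\infty$, we obtain a map $(\zeta,\omega)\mapsto(G_1(\zeta),0)$ with $G_1$ as close to $G$ as we wish.

Finally, replace the finitely many factors $L_\infty$ by $L_t$ with $t$ large. If $n=2$, simply take $H_1=L_t$. ∎

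### 7.4. Constructing the dilution rate

We make the remaining choices in three steps.

*Step 1: a cycle that works on the whole simplex.* Fix a neutral sweep $P$ with matrix $A$. Choose $t_0>0$ so small that $C_Pt_0<1/2$ and $L_\infty\circ H_1\circ M^A_{t_0}$ is within $\delta$ of $(G,0)$ on $|\omega|\le1$. Here and below, "within" refers to a strict inequality in the uniform $C^1$ norm. Put $Y_0=\max\{1,\,2/(c_Pt_0)\}$.

On the set $Y\le Y_0$, the map $H_1$ changes $\omega$ by a bounded amount. So for large $t$, the map $H_2=L_t\circ H_1$ satisfies $\min\{\omega+3,-1/4\}\le\omega^+\le1/4$ there. For large $t$, the map $H_2\circ M^A_{t_0}$ is also still within $\delta$ of $(G,0)$ on $|\omega|\le1$.

Choose $H\in\mathcal S$ close to $H_2$, and set

$$
W=H^\varepsilon\circ P^{\lceil t_0/\varepsilon\rceil}.
$$

For all small $\varepsilon$, the cycle $W$ is within $\delta$ of $(G,0)$ on $|\omega|\le1$, and $H^\varepsilon$ satisfies

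$$
\min\{\omega+2,-1/2\}\le\omega^+\le1/2\qquad\text{when }Y\le Y_0. \tag{15}
$$

We claim that, for small $\varepsilon$, the cycle $W$ satisfies

$$
|\omega^+|\le\max\{|\omega|-1,\ 1/2\}\qquad\text{for all }y\in(0,\infty)^d. \tag{16}
$$

Let $Y_1$ be the value of $Y$ after $P^{\lceil t_0/\varepsilon\rceil}$. By (10), $1/Y_1\le1/Y+1$, so $\ln Y_1\ge\min\{\omega,0\}-1$.

*Case 1: $Y_1\le Y_0$.* Then (16) follows from (15).

*Case 2: $Y_1>Y_0$.* Then (11) gives $0<\ln Y_1\le\omega-c_Pt_0/(2\varepsilon)$. Each factor of $H^\varepsilon$ is either a fixed cycle or an iterate that satisfies (10). It therefore raises $\ln Y$ by at most a constant and lowers $\min\{\ln Y,0\}$ by at most a constant, independently of $\varepsilon$. The number of factors is fixed. Hence $|\omega^+|\le\ln Y_1+C\le\omega-1$ for small $\varepsilon$.

This proves (16), and we now fix $\varepsilon$.

*Step 2: a bounded input of finite duration.* Assign to $x\in\Omega^\circ$ the coordinates $(\zeta,\omega)$ of the point $y=q(B(x))/\varepsilon$, together with $S=1-X$. These are the coordinates in the theorem. In them, $W\circ B$ is the map $(\zeta,\omega,S)\mapsto(W(\zeta,\omega),0)$. Because the exponent of $B$ is smooth, $\zeta$ and $\omega$ are Lipschitz functions of $\ln x$ on the set $X\ge1/4$.

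In $W\circ B$, replace each complete batch by a long finite one, and each instantaneous dilution by a short flush. We obtain the transition map $F$ of a piecewise constant input $D\ge0$. Its exponent can be made as close as we wish to that of $W\circ B$, in $C^1$ on the compact set $\{x\in\Omega:X\ge1/2\}$.

Now append a further batch $B_t$. This leaves $\zeta$ and $\omega$ unchanged, and $S^+\to0$ in $C^1(\mathcal N)$ as $t\to\infty$. The map $F$ lowers $\ln X$ by at most the integral of its input. During the batch, $\ln X$ increases at a rate bounded below while $X\le3/4$. For large $t$ we therefore have $|\ln X^+|\le\max\{|\ln X|-1,\ \ln(4/3)\}$ on all of $\Omega$.

*Step 3: smoothing.* Let $T$ be the total duration. Replace the input by a smooth, positive, $T$-periodic function that is close to it in $L^1(0,T)$. By Gronwall's inequality, this changes the exponent arbitrarily little in $C^1$, uniformly on $\Omega$.

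The resulting period map $\Pi$ is within $\delta$ of $(G,0,0)$ on $\mathcal N$. By (14), (16) and Step 2, it satisfies

$$
\begin{aligned}
|\ln X^+|&\le\max\{|\ln X|,\ln2\}-\gamma&&\text{on }\Omega^\circ,\\
|\omega^+|&\le\max\{|\omega|,1\}-\gamma&&\text{if }X\ge1/2,\\
|\zeta^+|&\le\max\{|\zeta|,1\}-\gamma&&\text{if }X\ge1/2\text{ and }|\omega|\le1.
\end{aligned} \tag{17}
$$

In particular $\Pi(\mathcal N)\subset\mathcal N$, which proves (a).

### 7.5. Disturbances

Let $D_o=\min D$ and $\bar u\le\min\{D_o/4,\,1/2\}$. Solutions of (4) stay positive, because $\dot S>0$ when $S$ is near zero. From

$$
\dot z=(D+u_1)(1+u_2-z)-\sum_i u_{i+2}x_i
$$

we obtain

$$
|z(t)-1|\le e^{-D_o(t-t')/2}|z(t')-1|+C|u|_\infty,\qquad t\ge t'. \tag{18}
$$

While $|z-1|\le1/2$, the identity $S=z(1-\hat X)$, where $\hat X=X/z$, gives

$$
\frac d{dt}\ln\hat x_i=\mu_i(1-\hat X)-D+O(|z-1|+|u|).
$$

The function $\mu_i(1-X)$ is globally Lipschitz in $\ln x$ on $\Omega^\circ$. So, when $|z(kT)-1|$ and $\bar u$ are small, Gronwall's inequality yields

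$$
\big|\ln\hat x((k+1)T)-\ln\Pi(\hat x(kT))\big|\le C\big(|z(kT)-1|+|u|_\infty\big). \tag{19}
$$

Decrease $\bar u$ if necessary. By (18) and (19), the samples $\hat x(kT)$ eventually satisfy (17) with $\gamma/2$ in place of $\gamma$. The three inequalities then show, in turn, that $\hat X\ge1/2$, $|\omega|\le1$ and $|\zeta|\le1$ become true and remain true.

The derivative of $\ln x$ is bounded, so all these waiting times are bounded in terms of bounds on the initial $S$ and $|\ln x|$. Finally, (a) and (19) give $|\zeta_{k+1}-G(\zeta_k)|<\delta$ for small $\bar u$ and large $k$. This proves (b) and completes the proof of Theorem 3. ∎

## 8. Stability of a Prescribed Trajectory

We now prove Theorem 4. Apply Theorem 3 with $f=-\zeta$ and $\delta<1/8$. Then $\Pi$ has Lipschitz constant at most $1/2$ on the convex box $\mathcal N$. Its fixed point $x_*$ has $S>0$ because $D>0$, and so it is interior to $\mathcal N$ by (17).

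*Closing the arc.* Any positive state with $z=1$ can be steered exactly to any other. To see this, choose a piecewise linear path $S(t)\in(0,1)$ that joins their nutrient levels and pauses at each point of $\Lambda$. Make its slopes so small that $|\dot S|<(1-S)\min_i\mu_i(S)$. Define $x(t)$ by $X=1-S$ and $\frac{d}{dt}\ln q=g(S)$. Then $x$ solves (3) with

$$
D=\bar\mu+\frac{\dot S}{1-S}>0.
$$

The total change of $\ln q$ is a fixed vector plus $\sum_{s\in\Lambda}T_sg(s)$, where $T_s\ge0$ are the lengths of the pauses. It can therefore take any value.

Steer from $x_*$ to $x_r(0)$, follow the prescribed arc, and steer back to $x_*$. Let $U$ be the transition map of this input. Follow it by $N$ periods of the input from Theorem 3, and repeat periodically. The new period map $\Pi'=\Pi^N\circ U$ fixes $x_*$. After a shift of time, the corresponding periodic solution extends the prescribed arc.

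*Global attraction.* Both $U$ and $\Pi$ change $\ln x$ by a bounded amount. Hence $\Pi'$ satisfies the first line of (17) for large $N$.

If $X\ge1/2$, then $X\ge1/2$ holds again after $U$ and a fixed number of iterates of $\Pi$. At that point, $\omega$ and $\zeta$ have changed by a bounded amount. Further iterates give the second line of (17) for $\Pi'$, and the same argument gives the third.

In particular, $\Pi^{N_0}\circ U$ maps $\mathcal N$ into itself for some $N_0$. Increasing $N$ makes the Lipschitz constant of $\Pi'$ on $\mathcal N$ at most $1/2$. The argument of Section 7.5 now applies to the new input.

*The ISS estimate.* Suppose that at a sampling time $t_1$ we have $\hat x\in\mathcal N$ and $|z-1|$ is sufficiently small. For small $\bar u$, all later samples stay in $\mathcal N$. By (19), their coordinate distances $\varrho_k$ from $x_*$ satisfy

$$
\varrho_{k+1}\le\tfrac12\varrho_k+C\big(|z_k-1|+|u|_\infty\big),
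$$

where $z_k$ is the sampled value of $z$. On this compact region, $|e|$ is comparable to $\varrho_k+|z_k-1|$ at the sampling times. Using (18), and Gronwall's inequality between samples, we obtain

$$
|e(t)|\le C\exp(-c(t-t_1))\,|e(t_1)|+C|u|_\infty,\qquad t\ge t_1.
$$

Since $x_*$ is interior to $\mathcal N$, there is $\epsilon_0>0$ such that, for small $\bar u$, the first sampling time after $t_0$ can serve as $t_1$ whenever $|e(t_0)|\le\epsilon_0$. In that case (5) holds with a linear function $\alpha$.

If $\epsilon_0\le|e(t_0)|\le M$, then $t_1-t_0$ and $\sup_{[t_0,t_1]}|e|$ are bounded in terms of $M$. So (5) holds with $\alpha(|e(t_0)|)$ replaced by a constant that depends only on $M$.

A continuous increasing $\alpha$ with $\alpha(0)=0$ that dominates both bounds gives (5). ∎

## 9. Example

Choose any distinct $a_1,\dots,a_n>0$, and put

$$
m_i=\frac1{\ln(1+1/a_i)}.
$$

Then $\int_0^1\mu_i(s)\,ds/s=1$ for every $i$. If $c\ne0$ and $\sum_i c_i=0$, the function $\sum_i c_i\mu_i$ is not identically zero and has zero integral against $ds/s$. It therefore takes both signs, so (C) holds.

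By Proposition 1, (C) also holds for all nearby parameters. Thus Theorems 3(I) and 4 apply to a nonempty open set of Monod communities of every size $n\ge2$.

## 10. Conclusions

For Monod species on one nutrient with constant feed, one explicit condition decides whether a periodic pump schedule can produce stable coexistence. When it holds, the schedule can reproduce any target map in dimension $n-2$, to any $C^1$ accuracy, on a globally attracting box. It can also make any positive trajectory arc in mass balance part of a globally stable cycle that is robust to small disturbances. It remains open whether the condition suffices for general increasing growth functions, and how long the period must be.

## Appendix

**A. The complete batch.** Let $\Psi$ be the flow of $\dot x_i=m_ix_i/(a_i+1-X)$, which is the vector field (3) with $D=0$, divided by $S$. Along $\Psi$, the quantity $\ln X$ increases at a rate bounded below. Each orbit therefore takes every value $S\in[0,1)$ exactly once, and it crosses $\Delta$ transversally at a time $\vartheta(x)$ that depends smoothly on $x$.

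Put $B(x)=\Psi_{\vartheta(x)}(x)$. This map has a smooth exponent, and $x\mapsto(B(x),S)$ is a diffeomorphism.

We have $B_t(x)=\Psi_{-\varphi(t,x)}(B(x))$, where $\varphi(0,x)=\vartheta(x)$ and $\dot\varphi=-S=-\varphi\,h(\varphi,x)$, with $h$ smooth and positive. This scalar equation and its variational equation show that $\varphi$ and $\partial_x\varphi$ tend to zero exponentially, uniformly on compact subsets of $\Omega$. Hence $B_t\to B$.

**B. Density.** Let $n\ge3$. It suffices to show that every smooth compactly supported function on $Z$ is a uniform $C^1$ limit of linear combinations of translates of $\theta_d$.

Use the linear coordinates $\alpha_j=\zeta_j-\zeta_d$, $j<d$. From $\theta_j^{1/v_j}=e^{\alpha_j}\theta_d^{1/v_d}$ and (12), we get

$$
\theta_d\le e^{-v_d\alpha_j},\qquad|\partial\theta_d/\partial\alpha_j|\le C\theta_j\le Ce^{v_j\alpha_j}.
$$

Let $\psi$ be obtained from $\theta_d$ by taking one unit difference in each variable $\alpha_j$. It is a linear combination of translates of $\theta_d$. The two bounds show that $\psi$ decays exponentially in every direction. Its gradient also tends to zero, because its second derivatives are bounded.

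Furthermore $\psi\not\equiv0$. Indeed, its sum over the integer lattice telescopes to $\pm1$, since $\theta_d\to1$ when all $\alpha_j\to-\infty$ and $\theta_d\to0$ when any $\alpha_j\to+\infty$. The Fourier transform of $\psi$ is thus real analytic and nonzero on a dense set.

Consider the space of $C^1$ functions that vanish at infinity together with their gradients. A continuous functional on it is a sum of a finite measure and first derivatives of finite measures, so its Fourier transform is continuous. If the functional annihilates all translates of $\psi$, that transform vanishes on a dense set, and hence everywhere. The Hahn–Banach theorem gives the claim. ∎
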